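\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\Real}{\operatorname{Re}}

\begin{document}
\title{Batch Repositioning Can Synchronize a Bike Sharing System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bike sharing operators use trucks to carry batches of bikes from full stations to empty ones. Tao and Pender obtained a mean field limit, on bounded time intervals, for a Markovian model of this practice. In this paper, we show that their result does not extend to the steady state. We construct instances with constant rates, uniform routing, equal capacities and two levels of demand in which half of the stations fill up and are unloaded almost in unison. The stationary correlation between any two of these stations can be made arbitrarily close to one, and it persists as the number $N$ of stations tends to infinity. The proportion of empty stations, the proportion of full stations and the number of bikes in circulation per station all have stationary variances bounded away from zero. For a subfamily of the instances, we also prove that the mean field approximation started at an equilibrium is valid for a time of order $\log N$ and no longer. The instances have very large batches, long rides and strongly unbalanced demand. The main tool is a reduction of the network to noisy coupled oscillators that is accurate on the scale of large deviations.
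\end{abstract}

\section{Introduction}

In a city built on a slope, people ride down and walk up. The stations at the top run out of bikes and those at the bottom run out of docks, so the operator sends trucks to carry the bikes back. A truck moves many bikes at once, and it is natural to ask what these batches do to a large network.

Tao and Pender \cite{TP} describe a network of $N$ stations by the proportion of stations that hold each number of bikes. They prove that this empirical process follows a system of differential equations on bounded time intervals, with Gaussian fluctuations of order $N^{-1/2}$. In their Section 6.2 they extend the mean field limit to a model with trucks. For questions of design, one would like to let time tend to infinity and read the performance of the system from an equilibrium of the differential equations. Without trucks, this is justified \cite{FGM,FT}.

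We show that with trucks it can be wrong. A downhill station behaves like a clock: it collects a truckload of bikes, is unloaded, and starts again. While it waits for the truck it turns riders away, so the clock loses an amount proportional to the current rate of returns. The bikes that are taken away come back after three delays, spent on the truck, at an uphill station and on the road. For suitable delays, the rate of returns is falling at the moment when most stations become full. A late station then loses less than an early one, and it catches up. In our examples this effect overcomes the noise in the network.

\subsection{Main Contributions}

All results concern an explicit family of instances of the repositioning model of \cite{TP}, with suitably ordered extreme parameters that do not depend on $N$.
\begin{itemize}
\item We prove that in steady state the downhill stations are nearly synchronized, except with probability exponentially small in $N$. Their occupancies approximately follow one sawtooth wave with a uniformly random phase (Theorem~\ref{main}).
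\item We deduce that stations are not asymptotically independent, that the stationary law avoids all equilibria of the mean field limit, and that none of the three performance measures of \cite{TP} concentrates (Corollary~\ref{cor}).
\item When the trucks' preference for emptier stations is steep enough and downhill demand is small enough, we show that every equilibrium is unstable. The bounded time interval of the mean field limit can be lengthened to $c\log N$, but not to $A\log N$ for a larger constant $A$ (Theorem~\ref{horizon}).
\end{itemize}

\subsection{Organization}

Section~\ref{lit} reviews related work, and Section~\ref{model} gives the model and the examples. Section~\ref{steady} treats the steady state and Section~\ref{time} the time horizon. Section~\ref{conc} concludes. The longer proofs are collected in the Appendix.

\section{Literature Review}\label{lit}

For bike sharing without regulation, Fricker, Gast and Mohamed \cite{FGM} prove convergence of the mean field dynamics to an equilibrium, and Fricker and Tibi \cite{FT} prove asymptotic independence in steady state. Tao and Pender \cite{TP2} interchange the limits in $t$ and $N$ in a model with customer choice. Fricker and Gast \cite{FG} analyze incentives and redistribution in a homogeneous city through the equilibrium. They point out that oscillations must be excluded to justify this, and report numerical evidence that none occur in their models. The recent spatial model of Mohamed \cite{Mo} also leaves the interchange of limits open. Our examples do not decide these last two models. We know of no earlier result on the long-run behavior of the batch model of \cite{TP}.

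Oscillating mean field limits are known in other networks; see Bena\"im and Le Boudec \cite{BL}. The closest work is by Rybko, Shlosman and Vladimirov \cite{RSV}. They construct a closed multiclass priority network whose limit oscillates from suitable initial states. They describe a counterexample for the stationary laws as the strongest kind, and do not prove one there. Our result is of that kind. It therefore has to control the network from every initial state.

The synchronization of units that are reset at a threshold has a long history in neuroscience \cite{MS,DP} and in the economics of $(S,s)$ policies \cite{CE,Ar}. Several of our tools are also classical. The reduction to phases is due to Kuramoto \cite{Ku}, and the comparison of the costs of entering and leaving a set is due to Freidlin and Wentzell \cite{FW}. The sine and cosine test directions in Lemma~\ref{landscape} come from work on Kuramoto landscapes, such as \cite{LXB}. Logarithmic exit times from unstable equilibria go back to Kifer \cite{Ki}. What we add is the mechanism in the bike network, and a phase reduction that holds from every state with an exponentially small failure probability.

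\section{Bike-Sharing Queueing Model}\label{model}

There are $N$ stations of capacity $K$ and $M<N(K-C)$ bikes, where $C$ is the size of a batch. Station $i$ holds $X_i$ bikes. Four kinds of events occur.
\begin{itemize}
\item \emph{Pick-up.} At rate $\lambda_i$, a customer takes a bike from station $i$ if there is one.
\item \emph{Return.} At rate $\mu$, each rider reaches a uniformly chosen station. The rider docks if it is not full and otherwise keeps riding.
\item \emph{Removal.} At rate $\lambda_R$, a truck takes $C$ bikes from each full station.
\item \emph{Delivery.} At rate $\mu_R$, each loaded truck unloads. It chooses among the stations with $X_i\le K-C$, with probability proportional to $g_{X_i}$, where $g_0\gg g_1\gg\cdots>0$.
\end{itemize}
This is the model as described in words in \cite[Section 6.2]{TP}. The delivery rate displayed there normalizes the weights within each demand class. We follow the verbal rule, which normalizes over all stations and for which $M<N(K-C)$ keeps the denominator positive. The state in which all bikes are being ridden can be reached from every state, so there is a unique stationary law $\pi_N$.

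\subsection{A City on a Slope}

Let $N=2n$, with $n$ \emph{uphill} and $n$ \emph{downhill} stations. Let $\sigma,\nu,\eps\le1/20$ be reciprocals of integers, let $C\ge2$ be an integer, and let $0<\omega\le1/C$. Put
\[
L=\eps^{-1}+6,\qquad \tau=\sigma^2\nu\eps,\qquad T=(\sigma\nu\eps)^{-2},
\]
so that $\tau\eps\nu T=1$ and $\tau^2T=\sigma^2$. Table~\ref{tab} defines the instance. The normalization $\mu=1$ of \cite{TP} is obtained by changing the unit of time.

\begin{table}[ht]
\centering
\caption{Parameters of the examples}\label{tab}
\begin{tabular}{ll}
\toprule
Capacity and fleet & $K=(L+1)C$, \quad $M=nC(L+\eps^{-1})$\\
Demand & $\lambda^\up=3C$, \quad $\lambda^\dn=\omega$\\
Rides & $\mu=2\eps$\\
Trucks & $\lambda_R=1/\tau$, \quad $\mu_R=\nu$, \quad $g_j=\omega^j$\\
\bottomrule
\end{tabular}
\end{table}

We measure bikes in truckloads and call $x_i=X_i/C$ the \emph{level} of station $i$. Let $nCz$, $nCr$ and $nCw$ be the numbers of bikes with riders, on trucks and at uphill stations. For a downhill station put $\xi_i=x_i-L-\frac12$, and let $\xi$ be the average of the $\xi_i$. Riders reach each station at rate $Ca$, where $a=\eps z$. Conservation of bikes gives
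\begin{equation}\label{cons}
z+r+w+\xi=\eps^{-1}-\tfrac12,\qquad a\le\tfrac52,\qquad r\le2L.
\end{equation}
Let $f_i=\mathbf 1\{X_i=K\}$ and $f=\frac1n\sum_{i=1}^Nf_i$. Finally, $\{x\}$ is the fractional part of $x$, $\|x\|$ is the distance to the nearest integer, and $S(x)=\{x\}-\frac12$.

\subsection{The Empirical Process}

Let $Y^\up,Y^\dn$ be the empirical distributions of the $X_i$ in the two classes. The empirical process of \cite{TP} is $Y^N=(Y^\up+Y^\dn)/2$. The triple $\mathbf Y^N=(Y^\up,Y^\dn,r)$ is a density dependent Markov chain with smooth rates on a compact convex set. Its mean field limit $\mathbf y=(y^\up,y^\dn,r)$ solves
\begin{equation}\label{ode}
\dot y^\up=y^\up\mathsf Q^\up,\qquad \dot y^\dn=y^\dn\mathsf Q^\dn,\qquad \dot r=\tau^{-1}\big(y^\up(K)+y^\dn(K)\big)-\nu r .
\end{equation}
Here $\mathsf Q^\up,\mathsf Q^\dn$ are generators on $\{0,\dots,K\}$. They jump up by one at rate $Ca$, down by one at rate $\lambda^\up$ or $\lambda^\dn$, from $K$ to $K-C$ at rate $1/\tau$, and from $j\le K-C$ to $j+C$ at rate $\nu rg_j/\sum_{l\le K-C}(y^\up(l)+y^\dn(l))g_l$. They depend on the state only through $(y^\up+y^\dn,r)$. By Brouwer's theorem, \eqref{ode} has an equilibrium. We use Kurtz's theorems \cite[Chapter 11]{EK}: on bounded time intervals $\mathbf Y^N\to\mathbf y$ in probability if this holds initially, and $\sqrt N(\mathbf Y^N-\mathbf y)$ converges to the linearized Gaussian diffusion if its initial value converges.

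\paragraph{Order of the parameters.} We fix $\sigma$, then take $\nu$ small, then $\eps$ small, then $C$ large, and then $n$ large. We say that such parameters are \emph{chosen in order}. Constants in $O(\cdot)$ are absolute unless stated otherwise. A term $o(1)$ vanishes as $\eps\to0$ for fixed $\sigma,\nu$. A term $o_C(1)$ vanishes as $C\to\infty$ for fixed $\sigma,\nu,\eps$, and can be absorbed in any other error. All these bounds are deterministic and uniform in $n$, $\omega$, the initial state and $t\le T$.

\section{Synchronization in Steady State}\label{steady}

We measure the spread of the downhill stations by
\[
\Delta=\frac1{n^2}\sum_{i,j\ \mathrm{downhill}}\|x_i-x_j\|^2 .
\]

\begin{theorem}[Synchronization]\label{main}
Let $\delta>0$. If $\sigma$ is small enough and $\nu,\eps,C$ are chosen in order, then the following hold for every $\omega\in(0,1/C]$.
\begin{itemize}
\item[i)] There is $\beta>0$ such that $\pi_N(\Delta>\delta)\le 4e^{-\beta N}$ for all large $N$.
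\item[ii)] The stationary process can be realized together with a uniform variable $\Upsilon$ on $[0,1)$ so that, for each downhill station $i$,
\[
\limsup_{N\to\infty}\ \E\int_0^1\big(x_i(t)-L-\{\Upsilon+t\}\big)^2dt\le\delta .
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $\delta>0$. If $\sigma$ is small enough, $\nu,\eps,C$ are chosen in order and $\omega\in(0,1/C]$, then the following hold under $\pi_N$.
\begin{itemize}
\item[i)] For distinct downhill stations, $\liminf_N\operatorname{Corr}(X_i,X_j)\ge1-\delta$.
\item[ii)] The variances of $Y^N(0)$, of $Y^N(K)$ and of the number of riders divided by $N$ have positive lower limits.
\item[iii)] Some neighborhood of the set of all equilibria of \eqref{ode} has exponentially small probability, and \eqref{ode} has solutions that do not converge.
\end{itemize}
\end{corollary}

We prove Theorem~\ref{main} in three steps.
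\begin{itemize}
\item[1)] Over most unit intervals, the network responds in an explicit way to the positions of the downhill stations.
\item[2)] Over times of order $T$, these positions move like interacting diffusions on a circle.
\item[3)] For the diffusions, entering a synchronized set is exponentially more likely than leaving it.
\end{itemize}

For an uphill station, let $\hat x_i$ start at $x_i(0)$, jump by one at each delivery, and decrease at speed $3-a$ while it is positive. The following lemma singles out a set of \emph{regular} stations. We write $h(t)$ for $1/n$ times the number of regular uphill stations with $\hat x_i(t)>0$, and we put $e_{ik}=\int_{k-1}^{k+1}f_i\,dt$.

\begin{lemma}[Fast Dynamics]\label{fast}
For parameters chosen in order and any initial state, the following holds with probability at least $1-\exp(-\eps^{-1/5}n)$. All but $o_C(1)n$ stations are regular. There is $t_0=O(1/\eps)$ such that regular downhill stations have $|\xi_i|\le\frac12$ on $[t_0,T]$. Apart from $O(\eps^{-7/4})$ exceptions, which form at most $\eps^{-3/4}+1$ runs, each integer $k\in[0,T-1]$ is \emph{settled}. This means that $k\ge t_0+1$ and:
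\begin{itemize}
\item[a)] For $t\in[k-1,k+1]$ we have $a=1+O(\eps/\nu)$ and
\[
z(t)-z(k)=\int_k^t(2h-1)\,ds+o(1),\qquad \frac1\tau\int_k^tf\,ds=t-k-\xi(t)+\xi(k)+o(1).
\]
\item[b)] Each regular downhill station satisfies
\[
\int_{k-1}^{k+1}\big|\xi_i(t)-S(x_i(k)+t-k)\big|\,dt=O(e_{ik})+o(1).
\]
\item[c)] There is a number $c_k$ with $|c_k|\le1$ such that, for $t\in[k,k+1]$,
\[
2h(t)-1=c_k-2\nu\int_0^{1/2}\xi(t-u)\,du+O(\nu^2).
\]
\end{itemize}
\end{lemma}

By a), the average of the $e_{ik}$ is $O(\tau)$. Hence the average over all downhill stations of the integral in b) is $o(1)$.

Let $\Gamma$ be the function of period one given by
\[
\Gamma(x)=\tfrac14x(1-2|x|)=\sum_{l\ge1\ \mathrm{odd}}\frac{\sin2\pi lx}{\pi^3l^3},\qquad |x|\le\tfrac12 .
\]
With independent Brownian motions $B_i$, consider the diffusions on $\mathbb R/\mathbb Z$
\begin{equation}\label{sde}
d\theta_i=-\frac1n\sum_{j=1}^n\Gamma(\theta_i-\theta_j)\,ds+\sigma\,dB_i,\qquad i=1,\dots,n.
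\end{equation}

\begin{proposition}[Phase Reduction]\label{phase}
Fix $\sigma$, $\delta>0$ and an integer $m\ge1$, and choose the other parameters in order. From any initial state, the network can be coupled with \eqref{sde}, started at the downhill levels modulo one, so that with probability at least $1-e^{-n/\delta}$,
\[
\min_{\vartheta}\ \frac1n\sum_{i\ \mathrm{downhill}}\|x_i(mT)-\theta_i(m)-\vartheta\|\le\delta .
\]
\end{proposition}

Let $\mathcal P$ be the space of probability measures on the circle, with the Wasserstein distance $W_1$. Write $\Delta(u)=\iint\|x-x'\|^2u(dx)u(dx')$, and let $u^n_s$ be the empirical measure of \eqref{sde}. For $\mathcal K\subset\mathcal P$, let $\mathcal K^\eta$ be its closed $\eta$-neighborhood.

\begin{proposition}[Entering and Leaving Synchrony]\label{wells}
Let $\delta>0$ and let $\sigma$ be small enough. There are a compact rotation invariant set $\mathcal K\subset\mathcal P$, numbers $\eta,\beta>0$ and an integer $m$ such that $\Delta\le\delta$ on $\mathcal K^{2\eta}$ and, for large $n$,
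\[
\Prob(u^n_m\in\mathcal K^\eta)\ge
\begin{cases}
e^{-\beta n}&\text{from every initial configuration},\\
1-e^{-3\beta n}&\text{if }u^n_0\in\mathcal K^{2\eta}.
\end{cases}
\]
\end{proposition}

These three statements are proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\mathcal K,\eta,\beta,m$ from Proposition~\ref{wells}. Apply Proposition~\ref{phase} with $\min(\eta,1/(3\beta))$ in place of $\delta$. Let $\mathcal G$ be the set of network states for which the empirical measure of the downhill levels modulo one lies in $\mathcal K^{2\eta}$. From a state in $\mathcal G$, the network is outside $\mathcal G$ at time $mT$ with probability at most $2e^{-3\beta n}$. From any state, it is in $\mathcal G$ at that time with probability at least $\frac12e^{-\beta n}$. In steady state the two flows balance, so
\[
\tfrac12e^{-\beta n}\,\pi_N(\mathcal G^c)\le2e^{-3\beta n}.
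\]
This proves i).

For ii), apply i) with a smaller number $\delta'$. Run the stationary process on $[0,T]$. Independently, choose an integer $k$ uniformly in $[T/2,T-1]$ and $v$ uniformly in $[0,1)$. With probability tending to one, $\Delta(k)\le\delta'$ and the event of Lemma~\ref{fast} occurs. There is then a point $\theta$, depending only on $Y^\dn_k$, with $\frac1n\sum_i\|x_i(k)-\theta\|^2\le\delta'$. If $k$ is settled, which fails with probability $o(1)$, part b) gives
\begin{equation}\label{saw}
\frac1n\sum_{i\ \mathrm{downhill}}\int_{k-1}^{k+1}|\xi_i(t)-S(\theta+t-k)|\,dt=O(\sqrt{\delta'})+o(1).
\end{equation}
Whether or not $k$ is settled, the integrand is at most one at regular stations, and the other stations contribute $o_C(1)$ to its mean square. So the bound in \eqref{saw} also holds for the expected square as $N\to\infty$. Move the time origin to $k-1+v$, which preserves stationarity, and put $\Upsilon=\{\theta+v\}$, which is uniform. Exchangeability of the downhill stations gives ii).
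\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{main} with a small number $\delta'$. Part i) follows because, at some time $t$, both levels are close in $L^2$ to $L+\{\Upsilon+t\}$, which has variance $1/12$.

For ii), with probability tending to one there is a settled $k$ at which \eqref{saw} holds. Then $\xi$ is close to a sawtooth on $[k-1,k+1]$, so its $L^1$ distance from the affine functions is bounded below. By Lemma~\ref{fast}c), $2h-1$ is within $O(\nu\sqrt{\delta'}+\nu^2)$ of a constant plus a triangular wave of amplitude $\nu/4$. Its primitive on $[k,k+1]$ is therefore at $L^1$ distance at least a constant times $\nu$ from the affine functions. By Lemma~\ref{fast}a), neither $z$ nor the primitive of $f=2Y^N(K)$ is asymptotically affine.

On this interval, the number of uphill pick-ups divided by $nC$ is $\int(1+2h)+o(1)$, by Step 2 of Appendix~\ref{appfast}. Its compensator is $3\int(1-2Y^N(0))+o_C(1)$, and the difference from the compensator vanishes as $n\to\infty$. So the primitive of $Y^N(0)$ is not asymptotically affine either. If one of the three variances vanished along a subsequence, stationarity would make that process asymptotically constant in $L^1[0,T]$, a contradiction.

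For iii), start the network at states that converge to an equilibrium. It stays there in the limit, so $\xi$ is asymptotically constant. Taking the first Fourier coefficient in Lemma~\ref{fast}b) gives $|\frac1n\sum_je^{2\pi\mathrm ix_j}|=o(1)$. The square of this quantity is at least $1-2\pi^2\Delta$. Hence all equilibria lie in the open set $\{\Delta>1/25\}$, and Theorem~\ref{main}i) applies. A limit point of the stationary laws is invariant for \eqref{ode} and does not charge the equilibria. Its typical points are recurrent, so their orbits do not converge.
\end{proof}

\section{Time Horizon of the Mean Field Limit}\label{time}

We now ask how long the differential equations remain accurate. Part i) of the next theorem is the usual consequence of Gronwall's lemma. Part ii) shows that its order cannot be improved.

\begin{theorem}[Logarithmic Horizon]\label{horizon}
\leavevmode
\begin{itemize}
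\item[i)] For each instance in Table~\ref{tab} there is $c>0$ such that, if $|\mathbf Y^N_0-\mathbf y_0|=O(N^{-1/2})$, then $\sup_{t\le c\log N}|\mathbf Y^N_t-\mathbf y_t|\to0$ in probability.
\item[ii)] Let $\nu,\eps,C$ be chosen in order and then let $\omega$ be small enough. For every equilibrium $\mathbf y_*=(y_*^\up,y_*^\dn,r_*)$ there are $A,\delta_0>0$ with the following property. If the initial states are deterministic and $\sqrt N(\mathbf Y_0^N-\mathbf y_*)$ converges, then
\[
\Prob\Big(\sup_{t\le A\log N}\big|(Y^N_t,r_t)-\big(\tfrac12(y_*^\up+y_*^\dn),r_*\big)\big|>\delta_0\Big)\longrightarrow1 .
\]
\end{itemize}
\end{theorem}

\begin{proposition}[Instability]\label{unstable}
Under the assumptions of Theorem~\ref{horizon}ii), every equilibrium lies in the relative interior of the state space, and its Jacobian has an eigenvalue with positive real part.
\end{proposition}

The proof is given in the Appendix.

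\begin{proof}[Proof of Theorem~\ref{horizon}]
The martingale part of $\mathbf Y^N$ has mean square supremum $O(t/N)$ on $[0,t]$; in this proof constants depend on the instance. If $\ell$ is a Lipschitz constant of \eqref{ode}, Gronwall's lemma gives i) for $c<1/(2\ell)$.

For ii), let $\mathsf A$ be the Jacobian on the tangent space and let $x=\mathbf Y^N-\mathbf y_*$. Choose $\kappa>0$ below the largest real part of an eigenvalue and different from all the real parts. Split the space into the unstable and stable subspaces of $\mathsf A-\kappa$. Lyapunov's equation on each gives a quadratic form $Q$, positive definite on the first and negative definite on the second, with $\nabla Q(x)\cdot\mathsf Ax\ge2\kappa Q(x)+2|x|^2$.

Let $\mathcal L$ be the generator. For $|x|\le\delta_1$ with $\delta_1$ small, $\mathcal LQ\ge2\kappa Q+|x|^2-O(1/N)$. Suppose also that $Q\ge\Lambda/N$ with $\Lambda$ large. Then the jumps of $Q$ are $O(|x|/N)$ and at most $Q/2$, and their total rate is $O(N)$. Hence
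\[
\mathcal L\frac1Q\le-\frac{\mathcal LQ}{Q^2}+O\Big(\frac{|x|^2}{NQ^3}\Big)\le-\frac\kappa Q .
\]
So $e^{\kappa t}/Q$ is a positive supermartingale until $Q<\Lambda/N$ or $|x|>\delta_1$. If it starts with $Q\ge\Lambda'/N$, it stops in the first way with probability at most $\Lambda/\Lambda'$. It is still running at time $2\kappa^{-1}\log N$ with probability $O(1/N)$.

The jumps of the chain span the tangent space, so the Gaussian limit $\mathsf D_t$ of $\sqrt Nx$ is driven by nondegenerate noise. As $t\to\infty$, the unstable component of $e^{-\kappa t}\mathsf D_t$ tends to infinity in probability and the stable one tends to zero. Thus, for any $\Lambda'$, we have $Q\ge\Lambda'/N$ at a large fixed time with probability close to one. It follows that $|x|$ exceeds $\delta_1$ by time $A\log N$ with probability tending to one, where $A=3/\kappa$.

It remains to pass to $(Y^N,r)$. While this pair is within $\delta_0$ of equilibrium, $\mathsf Q^\up$ and $\mathsf Q^\dn$ are within $O(\delta_0)$ of fixed irreducible generators. Variation of constants in each class then bounds $|x|$ by $O(\delta_0)$, plus a multiple of the initial error and of the supremum of the martingale. These last two terms vanish as $N\to\infty$. Taking $\delta_0$ small completes the proof.
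\end{proof}

\section{Conclusion}\label{conc}

In this paper, we have shown that a bike sharing system with constant demand can oscillate because of its own rebalancing. For the repositioning model of \cite{TP}, there can be no general theorem that identifies the steady state with an equilibrium, or that gives steady state confidence intervals shrinking with $N$. The transient approximation has a worst-case horizon of order $\log N$.

Our parameters are far from those of existing systems, and we do not claim that the effect occurs at realistic batch sizes. The smallest $C$ for which it can occur remains open. We have also described the oscillation only approximately, and have not proved that \eqref{ode} has an exactly periodic attracting orbit.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{fast}}\label{appfast}

Put $\Theta(t)=\int_0^ta$, $b_i(t)=\int_0^taf_i$ and $u_i(t)=\tau^{-1}\int_0^tf_i$. We build the network from independent Poisson processes $A_i,\Pi_i$ of rate one and $P_i$ of rate $\lambda_i$. By time $t$, station $i$ has seen $A_i(C\Theta(t))$ attempted returns, $P_i(t)$ attempted pick-ups and $J_i(t)=\Pi_i(u_i(t))$ removals. Let $D_i(t)$ count its deliveries. Put $J=\frac1n\sum_iJ_i$ and $D=\frac1n\sum_iD_i$, with sums over all stations. Their compensators are $\tau^{-1}\int f$ and $\nu\int r$.

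\paragraph{Step 1: Trucks go to low stations.}
Call a delivery \emph{stray} if at least $\eps n$ stations have a level more than $C^{-1/2}$ below that of its destination. The mean level is at most $L-3$. By Markov's inequality, at least $2n/(L-2)\ge\eps n$ stations have level at most $L-2$. So a delivery that is not stray leaves its destination below level $L$.

Let $j$ be the $\lceil\eps n\rceil$-th smallest of the $X_i$. Given the past, a delivery is stray with probability at most $2n\omega^{j+\sqrt C}/(\eps n\omega^j)=o_C(1)$. Deliveries occur at rate at most $2Ln$. By a Poisson tail bound, there are only $o_C(1)n$ stray deliveries in $[0,T]$, except with probability $e^{-n/\eps}$.

\paragraph{Step 2: Fluid equations.}
Call station $i$ \emph{regular} if it gets no stray delivery in $[0,T]$, if $|A_i(Cu)/C-u|\le C^{-1/3}$ for $u\le3T$, and if in addition:
\begin{itemize}
\item for a downhill station, $P_i(T)=0$;
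\item for an uphill station, $|P_i(t)/C-3t|\le C^{-1/3}$ for $t\le T$, and $\Pi_i(C^{-1/4})=0$.
\end{itemize}
The conditions on the Poisson processes are independent across stations and fail with probability $o_C(1)$. So only $o_C(1)n$ stations are irregular, except with probability $2e^{-n/\eps}$.

The variables $V_i=(A_i(3CT)+P_i(T))/C+\Pi_i(T/\tau)$ are independent, and for each $\lambda$ the moment $\E e^{\lambda V_i}$ stays bounded as $C\to\infty$. Apply Chernoff's bound with $\lambda$ large, and a union bound over the $2^N$ sets of stations. Except with probability $e^{-n/\eps}$, the sum of the $V_i$ over every set of that size is $o_C(1)n$. Also $D_i(T)\le V_i+L+1$. So irregular stations contribute $o_C(1)$ to all normalized flows.

A regular downhill station never falls below level $L$ after reaching it, and it then gets no deliveries. Hence $D_i(T)\le L$, and $C$ returns separate successive removals. This gives
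\begin{equation}\label{Jb}
J_i(t)-J_i(s)\le\Theta(t)-\Theta(s)+2 .
\end{equation}
In particular, it is full during at most $3T$ intervals. Applying the bound on $A_i$ between these intervals, we get
\begin{equation}\label{down}
\xi_i(t)=\xi_i(0)+\Theta(t)-b_i(t)-J_i(t)+D_i(t)+o_C(1).
\end{equation}

At a regular uphill station, attempted returns minus attempted pick-ups, divided by $C$, stay within $2C^{-1/3}$ of $\Theta(t)-3t$. This function decreases at rate at least $\frac12$. Since deliveries leave the station below level $L$, it can be full only before time $8C^{-1/3}$. It therefore has no removals. Reflection at zero is Lipschitz in the supremum norm, so $x_i=\hat x_i+o_C(1)$. Its pick-ups minus its returns, divided by $C$, equal $\int(3-a)\mathbf 1\{\hat x_i>0\}+o_C(1)$. Summing over all stations gives
\begin{equation}\label{zeq}
z(t)=z(0)+\int_0^t\big[(3-a)h-a(1-f)\big]ds+o_C(1).
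\end{equation}
Counting all rider events shows that the total variation of $z$ on $[0,t]$ is at most $8t+o_C(1)$.

\paragraph{Step 3: Quiet intervals.}
Put $\eta=\eps^{1/4}$. Let $I$ be the increment of $J$ or $D$ since an integer time $l$, and let $\bar I$ be its compensator. Call $[l,l+1]$ \emph{quiet} if $|I-\bar I|\le\eta(1+\bar I)$ throughout it, for both processes. The processes $\exp(\pm\eta n(I-\bar I)-\eta^2n\bar I)$ are supermartingales. So, given the past, an interval fails to be quiet with probability at most $4e^{-\eta^2n}$. The probability of $\eps^{-3/4}$ or more failures in $[0,T]$ is at most $2^T(4e^{-\eta^2n})^{\eps^{-3/4}}$. For large $n$, all the exceptional events so far have total probability below $\exp(-\eps^{-1/5}n)$. The rest of the proof is deterministic.

\paragraph{Step 4: The initial transient.}
Let $t_0=\min(T,\inf\{t:\Theta(t)=L+1\})$. By \eqref{zeq}, $\int_0^{t_0}h=O(L)$. Since $w\le(L+1)h+o_C(1)$, we get $\int_0^{t_0}w=O(L^2)$. Also $\int_0^{t_0}z=\Theta(t_0)/\eps=O(L^2)$. By \eqref{Jb}, $D(t_0)\le r(0)+J(t_0)=O(L)$, and Step 3 gives
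\[
\int_0^{t_0}r\le\nu^{-1}\big(2D(t_0)+t_0+1\big)+2L\eps^{-3/4}.
\]
But $z+r+w\ge\eps^{-1}-1$ by \eqref{cons}. Integrating this inequality yields $t_0=O(L)$.

After $t_0$, regular downhill stations have $|\xi_i|\le\frac12$ and get no deliveries. Therefore $a\le1+o_C(1)$ by \eqref{cons}. By \eqref{Jb}, $J$ grows by at most $4$ in a unit interval, so $\int f=O(\tau)$ over each quiet interval. By \eqref{down}, the quantity $\rho=r+\xi$ satisfies
\begin{equation}\label{rho}
\rho(t)-\rho(s)=\int_s^ta(1-f)-\big(D(t)-D(s)\big)+o_C(1),\qquad t_0\le s\le t.
\end{equation}

We show that $k$ is settled whenever $t_1=k-6L\ge t_0$ and all unit intervals in $[t_1,k+1]$ are quiet. The remaining integers have the number and form stated in the lemma. From now on, time ranges over $[t_1,k+1]$.

\paragraph{Step 5: The trucks relax.}
On $[l,l+1]$ we have $r\le r(l)+4$. Replace $D$ by its compensator in \eqref{rho} and vary constants:
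\begin{equation}\label{voc}
\rho(t)=e^{-\nu(t-l)}\rho(l)+\int_l^te^{-\nu(t-s)}\big[a(1-f)+\nu\xi\big]ds+O\big(\eta(1+|\rho(l)|)\big).
\end{equation}
Since $\eta=o(1)$, iterating shows that $\rho=O(1/\nu)$ after a time $L/2$. From $t_2=t_1+L$ on, it shows that $\nu r\le1+\nu+o(1)\le1.1$. Consequently
\begin{equation}\label{Dr}
D(t)-D(s)=\int_s^t\nu r+o(1)\qquad(t_2\le s\le t\le s+2).
\end{equation}

\paragraph{Step 6: The uphill stations relax.}
Let $H(t)$ be the largest $\hat x_i(t)$ among regular uphill stations, and let $t\ge t_2+1$. By \eqref{Dr}, at most $0.9n$ deliveries occur in $[t-\frac34,t]$. So at least $\eps n$ regular uphill stations receive none. Each of these has dropped by at least $1.4$ or has reached zero. A delivery to a regular uphill station at time $t$ is not stray, so it finds that station at
\begin{equation}\label{find}
\hat x_i\le\big(H(t-\tfrac34)-1.4\big)^++o_C(1).
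\end{equation}
It leaves the station at $\hat x_i\le\max(1.1,H(t-\frac34)-0.3)$. Induction over the deliveries now gives
\[
H(t)\le\max\big(1.1,\ L+3-0.4(t-t_2)\big).
\]
Indeed, this is trivial on $[t_2,t_2+1]$, and between deliveries the positive levels fall faster than the bound.

Hence $H\le1.1$ after $t_1+4L$, and \eqref{cons} gives $a=1+O(\eps/\nu)$. One time unit later, \eqref{find} shows that deliveries find these stations at $\hat x_i=o_C(1)$. Each delivery thus keeps $\hat x_i$ positive for a time $\frac12+o(1)$. After $t_1+5L$ we therefore have
\begin{equation}\label{hr}
h(t)=\int_{t-1/2}^t\nu r\,ds+o(1),\qquad \nu r=1+O(\nu),
\end{equation}
where the second statement comes from iterating \eqref{voc} again.

\paragraph{Step 7: Conclusion.}
Part a) follows from \eqref{zeq}, the average of \eqref{down}, and the quietness of $J$. For b), equation \eqref{down} shows that $\xi_i(t)$ and $S(x_i(k)+t-k)$ agree modulo one up to an error $O(e_{ik})+o(1)$. Both lie in $[-\frac12,\frac12]$. So they agree up to this error, except for a set of times whose measure is of the same order. For c), equations \eqref{rho}, \eqref{Dr} and \eqref{hr} give $\rho(t)=\rho(k)+O(\nu)$ on $[k-1,k+1]$. Substitute $\nu r=\nu\rho(k)-\nu\xi+O(\nu^2)$ in \eqref{hr} and take $c_k=\nu\rho(k)-1$. \qed

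\subsection{Proof of Proposition~\ref{phase}}

It suffices to treat $m=1$. Equation \eqref{sde} is rotation invariant, and the mean distance between two solutions with the same noise grows by a factor at most $e^{1/2}$ per unit time. So the couplings for successive periods can be concatenated.

We work on the event of Lemma~\ref{fast}, and indices range over downhill stations. Define the phase $\phi_i=x_i(0)-b_i$. By \eqref{down}, a regular station has $x_i\equiv\Theta+\phi_i+o_C(1)$ modulo one.

\paragraph{Step 1: An equation for the phase.}
Let $\mathcal M_i=\tau(J_i-u_i)$, which is a martingale. For a regular station, \eqref{down} gives
\[
\int_0^t(1+\tau a)f_i=\tau u_i+\tau b_i=-\mathcal M_i+\tau\big(\Theta+D_i-\xi_i+\xi_i(0)\big)+o_C(1).
\]
Put $c=a/(1+\tau a)$ and let $c_-$ be its left limit. Integrate $c_-$ against both sides, and integrate the term in $\xi_i$ by parts. The error remains $o_C(1)$ because the total variation of $c$ is bounded independently of $C$. The boundary terms and the term in $D_i$ are $O(\tau L)=O(\nu)$. Therefore
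\begin{equation}\label{beq}
b_i(t)=\tau\int_0^tca\,ds-\int_0^tc_-\,d\mathcal M_i+\tau\int_0^t\xi_i\,dc+O(\nu).
\end{equation}
The first term is common to all stations. The other two give the noise and the drift.

\paragraph{Step 2: The noise.}
Write $\tilde\Pi_i(u)=\Pi_i(u)-u$. By Donsker's theorem and Skorokhod's representation, we can construct independent pairs $(\Pi_i,B_i)$, with $B_i$ a Brownian motion, and a number $\zeta=o(1)$ such that with probability at least $1-\zeta$,
\[
\sup_{u\le3T}|\tilde\Pi_i(u)|\le\eps^{-9/8},\qquad
\sup_{s\le1,\ |s'-s|\le\eps^{1/5}}\big|T^{-1/2}\tilde\Pi_i(Ts')-B_i(s)\big|\le\zeta .
\]
Call station $i$ \emph{typical} if these bounds hold. For a regular typical station, \eqref{Jb} gives $u_i(T)<3T$, so $b_i(T)=O(\tau T)$. By \eqref{down} and Lemma~\ref{fast}, $|u_i(t)-t|=O(\eps^{1/4})T$. Since $\tau=\sigma T^{-1/2}$, we obtain $\mathcal M_i(Ts)=\sigma B_i(s)+o(1)$ for $s\le1$.

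Next consider $\mathcal N_i=\int(c_--1)\,d\mathcal M_i$, a martingale in the natural filtration of the network. Its bracket is $\tau^2\int(c-1)^2du_i$. On settled intervals, $c-1=O(\eps/\nu)$. Over a run of unsettled intervals of length $\ell$, the process $u_i$ grows by at most $\frac52\ell+2+2\eps^{-9/8}$. These increments add up to $O(\eps^{-15/8})$. So $\langle\mathcal N_i\rangle_T\le\eps^{1/9}$ for regular typical stations.

The $\mathcal N_i$ have jumps at most $2\tau$ and no common jumps. Take $\lambda=\eps^{-1/18}$, a set $I$ of stations and a choice of signs. The product over $I$ of the processes $\exp(\pm\lambda\mathcal N_i-\lambda^2\langle\mathcal N_i\rangle)$, each stopped when $\pm\mathcal N_i$ reaches $\eps^{1/36}$, is a supermartingale. Hence the probability that every $i\in I$ has $\langle\mathcal N_i\rangle_T\le\eps^{1/9}$ and $\sup_{t\le T}|\mathcal N_i|\ge\eps^{1/36}$ is at most $(2\exp(1-\eps^{-1/36}))^{|I|}$.

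Call a station \emph{good} if it is regular, is typical, and has $\sup|\mathcal N_i|<\eps^{1/36}$. Take union bounds over sets of stations, and let $\eps$ be small. With probability at least $1-e^{-n/\delta}$, the event of Lemma~\ref{fast} occurs and at most $\nu n$ downhill stations are not good.

\paragraph{Step 3: The drift.}
Let $i$ be good. The part of $\tau\int\xi_i\,dc$ before $t_0$ is $O(\tau L\eps t_0)=O(\nu)$. After $t_0$, use $dc=(1+O(\tau))\eps\,dz$ and \eqref{zeq}. The total variation of $\xi_i$ is $O(T)$, so the error in \eqref{zeq} stays negligible. As $\tau\eps=1/(\nu T)$, the unsettled intervals contribute $o(1)$, and
\begin{equation}\label{drift}
\tau\int_0^t\xi_i\,dc=\frac1{\nu T}\sum_{k<t\ \mathrm{settled}}\ \int_k^{k+1}\xi_i\,(2h-1)\,ds+O(\nu).
\end{equation}
The function $S$ has mean zero, and $\int_0^1S(t+x)S(t)\,dt=\sum_{l\ge1}\cos(2\pi lx)/(2\pi^2l^2)$. Integrating this series gives
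\[
-2\int_0^1\!\int_0^{1/2}S(t+x)\,S(t-u+x')\,du\,dt=\Gamma(x-x').
\]
Parts b) and c) of Lemma~\ref{fast} now give, for settled $k$,
\[
\int_k^{k+1}\xi_i\,(2h-1)\,ds=\frac\nu n\sum_j\Gamma\big(\phi_i(k)-\phi_j(k)\big)+O(\nu^2+e_{ik}).
\]
We have $\sum_ke_{ik}\le6\tau T$, so the terms $e_{ik}$ contribute $o(1)$ to \eqref{drift}. On $[k,k+1]$ the phase $\phi_j$ moves by $O(e_{jk})$. So the sum over $k$ can be replaced by an integral.

\paragraph{Step 4: Comparison.}
Put $\psi_i(s)=\phi_i(Ts)+\tau\int_0^{Ts}ca$. By \eqref{beq} and Steps 2 and 3, every good station satisfies
\[
\psi_i(s)=x_i(0)-\int_0^s\frac1n\sum_j\Gamma(\psi_i-\psi_j)\,ds'+\sigma B_i(s)+O(\nu),\qquad s\le1.
\]
Drive \eqref{sde} by the same $B_i$. The stations that are not good change the drift by $O(\nu)$. By Gronwall's lemma, $|\psi_i(1)-\theta_i(1)|=O(\nu)$ for good $i$. For these stations, $x_i(T)$ equals $\psi_i(1)$ modulo one, up to a common shift and an error $o_C(1)$. Taking $\nu$ small completes the proof. \qed

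\subsection{Proof of Proposition~\ref{wells}}

Let $U(x)=\|x\|^2/8-\|x\|^3/6$, so that $U'=\Gamma$ and $U\ge\|x\|^2/24$. Consider the controlled McKean--Vlasov equation and its free energy,
\begin{equation}\label{pde}
\partial_su=\frac{\sigma^2}2u''+\big((\Gamma*u-v)u\big)',\qquad
F(u)=\frac12\int(U*u)\,u+\frac{\sigma^2}2\int u\log u .
\end{equation}
Note that $F\ge\Delta/48$. A \emph{control} $v(s,x)$ is bounded and uniformly Lipschitz in $x$. Its \emph{cost} is $\frac1{2\sigma^2}\int\|v(s,\cdot)\|_\infty^2ds$. Write $\Phi_s$ for the flow with $v=0$.

We use the following standard facts; see \cite{Sz,CGPS} for the equation and its free energy. Solutions depend continuously on the initial measure. By parabolic regularity, $\Phi_1(\mathcal P)$ is bounded in $C^1$, so $V=F\circ\Phi_1$ is continuous on $\mathcal P$. The free energy decreases strictly along $\Phi$ except at \emph{stationary} densities, which are the solutions of $u\propto\exp(-2U*u/\sigma^2)$. These are smooth, positive critical points of $F$. By LaSalle's principle, every sequence $(\Phi_ku)_{k\ge1}$ has a stationary limit point $u_*$ with $F(u_*)\le V(u)$.

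Let $X,X'$ be independent with a stationary law $u$, and let $\chi$ be smooth. Along the images of $u$ under $\mathrm{id}+s\chi$, the first two derivatives of $F$ at $s=0$ are
\begin{gather}
\E\big[\chi(X)\,(\Gamma*u)(X)\big]-\tfrac{\sigma^2}2\E\chi'(X)=0,\label{first}\\
\tfrac12\E\big[\Gamma'(X-X')(\chi(X)-\chi(X'))^2\big]+\tfrac{\sigma^2}2\E\chi'(X)^2 .\label{second}
\end{gather}
Call $u$ \emph{stable} if \eqref{second} is nonnegative for all $\chi$.

\begin{lemma}\label{landscape}
For each $\sigma$, $F$ takes finitely many values on the stationary densities. Its supremum over the stable ones tends to zero as $\sigma\to0$.
\end{lemma}

\begin{proof}
The stationary densities form a compact subset of the continuous functions of integral one. They are the zeros of an analytic map whose derivative is the identity plus a compact operator. By Lyapunov--Schmidt reduction, near each of them they lie on a finite-dimensional analytic manifold, on which $F$ is analytic. The \L{}ojasiewicz gradient inequality \cite{Lo} says that $|F-F(u_*)|^{\vartheta}\le\mathrm{const}\,|\nabla F|$ near a critical point $u_*$, for some $\vartheta<1$. So $F$ is locally constant on the stationary set, which proves the first claim.

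For stationary $u$, the function $\log u$ is $\sigma^{-2}$-Lipschitz. Hence $\max u=O(\sigma^{-2})$ and the entropy term vanishes as $\sigma\to0$. It remains to show that a weak limit $u$ of stable densities is a point mass. By \eqref{first}, $\Gamma*u=0$ on its support. By \eqref{second},
\begin{equation}\label{lim2}
\E\big[\Gamma'(X-X')(\chi(X)-\chi(X'))^2\big]\ge0\qquad\text{for all smooth }\chi .
\end{equation}
Let $r_l=|\int e^{2\pi\mathrm ilx}u(dx)|$. Adding \eqref{lim2} for $\chi=\cos2\pi x$ and $\chi=\sin2\pi x$ gives
\[
0\le\sum_{l\ \mathrm{odd}}l^{-2}\big(r_l^2-\tfrac12r_{l-1}^2-\tfrac12r_{l+1}^2\big)\le r_1^2+\Big(\frac{\pi^2}8-1\Big)-\frac12 .
\]
Since $\pi^2/8-1<1/4$, we get $r_1>1/2$. After a rotation, $\pi^3(\Gamma*u)(x)=r_1\sin2\pi x+R(x)$, where $|R|<1/12$ and $|R'|<2\pi/4$. The zeros of $\Gamma*u$ lie in the two arcs where $|\sin2\pi x|<1/6$. On each arc $r_1|\cos2\pi x|>1/4$, so $\Gamma*u$ is strictly monotone there. As $\Gamma(x+\frac12)=-\Gamma(x)$, the support lies in two antipodal points. They cannot both carry mass, by \eqref{lim2} and $\Gamma'(\frac12)=-\frac14$.
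\end{proof}

\paragraph{Step 1: A trapping set.}
Take $\sigma$ so small that stable densities have $F<\delta/100$. Choose $c\in(\delta/100,\delta/50)$ that is not the value of $F$ at a stationary density. Put $\mathcal K=\Phi_1\{V\le c\}$. This set is compact and rotation invariant, and it lies in $\{F\le c\}$ and in the open set $\{V<c\}$. Choose $\eta$ so that $V<c$ and $\Delta\le\delta$ on $\mathcal K^{2\eta}$. Then $\Phi_1\mathcal K^{2\eta}\subset\mathcal K$.

\paragraph{Step 2: Concentration.}
Add a control $v$ to the drift of \eqref{sde}, and let $u$ solve \eqref{pde} from $u^n_0$. For fixed $m$ and $v$, we claim that $\Prob(W_1(u^n_m,u_m)>\eta)$ is exponentially small in $n$, uniformly in the initial configuration.

Use the same starting points and noise to define independent diffusions with drift $v-\Gamma*u_s$. Their empirical measure $\bar u^n_s$ has mean $u_s$. Gronwall's lemma bounds $W_1(u^n_m,u_m)$ by a constant times
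\[
W_1(\bar u^n_m,u_m)+\int_0^mW_1(\bar u^n_s,u_s)\,ds .
\]
This quantity has mean of order $n^{-1/2}$, and changes by at most $(m+1)/n$ when one path is changed. The bounded differences inequality proves the claim.

Taking $v=0$ and $m=1$, we find $\beta>0$ such that $\Prob(u^n_1\notin\mathcal K^\eta)\le e^{-4\beta n}$ for large $n$ whenever $u^n_0\in\mathcal K^{2\eta}$. Iteration gives the second bound of the proposition for every fixed $m$.

\paragraph{Step 3: Steering.}
Let $\mathcal R_\alpha$ be the open set of measures that can be steered into $\{V<c\}$, at an integer time, with cost less than $\alpha$. We show that $\mathcal R_\alpha=\mathcal P$ for every $\alpha>0$. If a limit point of $(\Phi_ku)$ lies in $\mathcal R_\alpha$, then so does $u$. So it suffices to treat stationary $u_*$, and we use induction over the finitely many values of $F(u_*)$.

If $F(u_*)<c$, no control is needed. Otherwise $u_*$ is not stable, so \eqref{second} is negative for some $\chi$. For small $\zeta>0$, let $u_s$ be the image of $u_*$ under $\mathrm{id}+s\zeta\chi$, for $0\le s\le1$. Then $F(u_1)<F(u_*)$. This path solves \eqref{pde} with
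\[
v=\zeta\,\chi\circ(\mathrm{id}+s\zeta\chi)^{-1}+\Gamma*u_s+\tfrac{\sigma^2}2(\log u_s)'.
\]
Since $u_*$ is stationary, $v\to0$ uniformly as $\zeta\to0$, so the cost can be made less than $\alpha/2$. The orbit of $u_1$ has a stationary limit point with a lower value of $F$. By induction $u_1\in\mathcal R_{\alpha/2}$, and hence $u_*\in\mathcal R_\alpha$.

\paragraph{Step 4: Change of measure.}
Take $\alpha=\beta/3$. By compactness there are an integer $m$ and finitely many controls of cost less than $\alpha$, such that each initial measure is brought into $\mathcal K$ at time $m$ by one of them. By Step 2, the controlled particles then have $u^n_m\in\mathcal K^\eta$ with probability at least $\frac12$. By Girsanov's theorem, their law has relative entropy at most $\alpha n$ with respect to that of \eqref{sde}. The entropy inequality gives
\[
\Prob(u^n_m\in\mathcal K^\eta)\ge\exp(-2\alpha n-2\log2)\ge e^{-\beta n}
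\]
for large $n$. \qed

\subsection{Proof of Proposition~\ref{unstable}}

In this proof, constants in $O(\cdot)$ may depend on $\sigma$ and $\nu$. Applying Lemma~\ref{fast} to the network started near an equilibrium shows that $a=1+O(\eps)$ there. The generators in \eqref{ode} are then irreducible and $r>0$, so the equilibrium is interior. Balancing pick-ups against returns gives $3(1-y^\up(0))\le2a$, so $y^\up(0)\ge\frac14$.

In that region the vector field extends smoothly to $\omega=0$. By compactness and continuity of the spectrum, it suffices to show that for $\omega=0$ and large $C$, every equilibrium with these two bounds is unstable.

At such an equilibrium, downhill stations have at least $K-C$ bikes, and all deliveries go to empty uphill stations. These conditions define an invariant face, and we look for an eigenvector tangent to it, with eigenvalue $s$, $\Real s>0$. Let $\alpha$, $\varphi$ and $d$ denote the perturbations of $a$, of $y^\dn(K)/\tau$ and of $\nu r$.

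\paragraph{Downhill stations.}
Each of the states $K-C+l$, $0\le l<C$, has mass $m_0/C$, where $m_0=1/(1+\tau a)$. Their perturbations $v_l$ satisfy
\[
sv_0=\varphi-Cav_0-m_0\alpha,\qquad sv_l=Ca(v_{l-1}-v_l),\qquad s\tau\varphi=Cav_{C-1}+m_0\alpha-\varphi .
\]
With $q=(1+s/(Ca))^{-C}$, these equations are solvable exactly when
\begin{equation}\label{e1}
\tau s\varphi=(1-q)(m_0\alpha-\varphi).
\end{equation}
The perturbation of $\xi$ is then $(m_0\alpha-(1+\tau a)\varphi)/s$.

\paragraph{Uphill stations.}
Let $\mathsf Q$ be the uphill generator without deliveries. For a function $\ell$ on $\{0,\dots,K\}$, put $\psi=(s-\mathsf Q)^{-1}\ell$ and $\nabla\psi(j)=\psi(j+1)-\psi(j)$. The linearized equation has a unique solution, and it perturbs the mean of $\ell$ by
\[
\alpha\,C\sum_{j<K}y^\up(j)\nabla\psi(j)+d\sum_{j<C}\nabla\psi(j).
\]
Balancing the flow between $j$ and $j+1$ gives $y^\up(j)\le(a/3)^{j-C}$ for $j\ge C$. So the terms with $j>2C$ are exponentially small in $C$. For $j\le2C$, run two copies of $\mathsf Q$ from $j$ and $j+1$ with the same clocks. They differ by one until the upper copy hits zero, and then they coincide. The only exception is that the upper copy may reach $K$ first, which has probability at most $(a/3)^C$. For the free walk, the hitting time has mean $(j+1)/(C(3-a))\le2$ and obeys a law of large numbers.

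Taking $\ell=\mathbf 1_{\{K\}}$ shows that the perturbation of $y^\up(K)$ has coefficients $o_C(1)$. Taking $\ell(j)=j/C$ shows that the perturbation of $w$ is $\mathsf W_1d+\mathsf W_2\alpha$, where
\[
\mathsf W_1=\frac{1-E(s)}s+o_C(1),\qquad E(s)=\int_0^1e^{-sx/(3-a)}dx,\qquad |\mathsf W_2|\le2+o_C(1).
\]
All these functions are analytic, and the errors are locally uniform on $\Real s>0$.

\paragraph{The characteristic equation.}
The truck equation and conservation of bikes read
\begin{equation}\label{e2}
\frac{s+\nu}\nu\,d=\varphi+o_C(1)\,d+o_C(1)\,\alpha,\qquad
\frac\alpha\eps+\frac d\nu+\mathsf W_1d+\mathsf W_2\alpha+\frac{m_0\alpha-(1+\tau a)\varphi}s=0 .
\end{equation}
A nonzero solution $(\alpha,\varphi,d)$ of \eqref{e1} and \eqref{e2} gives an eigenvector. Suppose that the claim fails along a sequence $C\to\infty$. Pass to a subsequence on which $a$ converges and, by Montel's theorem, $\mathsf W_2$ converges. By Hurwitz's theorem, we obtain a contradiction if the limiting determinant has an isolated zero with $\Real s>0$.

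In the limit, $q=e^{-s/a}$ and \eqref{e2} becomes
\[
\alpha\Big(\frac1\eps+\mathsf W_2+\frac{m_0}s\Big)=\frac\varphi s\Big(\frac{\nu E(s)}{s+\nu}+\tau a\Big).
\]
For $s=2\pi\mathrm i+O(\eps)$ we have $E(s)=2/(\pi\mathrm i)+O(\eps)$. So \eqref{e1} takes the form
\begin{equation}\label{char}
e^{-s/a}=1+\tau s+\tau\eps G+O(\eps^3),\qquad G=\frac{2\nu}{\pi\mathrm i(2\pi\mathrm i+\nu)},
\end{equation}
with an analytic error term. Without the error term, \eqref{char} has a simple root $s_0=2\pi\mathrm i+O(\eps)$, at which the difference of the two sides has derivative $-1+O(\eps)$. Taking the logarithm of the modulus of both sides gives
\[
\Real s_0=-\tau\eps\Real G-2\pi^2\tau^2+O(\eps^3)=\frac1T\Big(\frac4{4\pi^2+\nu^2}-2\pi^2\sigma^2\Big)+O(\eps^3).
\]
Since $\sigma,\nu\le1/20$, this is positive and of order $\eps^2$. Rouch\'e's theorem on the circle $|s-s_0|=\eps^{5/2}$ gives a root of \eqref{char} in the right half-plane. \qed

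\end{document}
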